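# When is compositional language optimal over a noisy channel with an abundant alphabet?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compositional languages are known to be optimal over a symmetric noisy channel when the alphabet size $d$ equals the number $F$ of values of each feature. In this paper we remove that assumption, for uniformly distributed features and arbitrary senders and receivers. Let messages have one position for each of $K$ features. For $K=2$ and $F\le d\le F^2$, we find the optimal reward and all optimal languages. They have no conflicts, meaning that each symbol determines its feature, but they must use synonyms when $d>F$. For any fixed $K$ and noise level, optimal languages have no conflicts if $F\le d\le(1+\kappa)F$, for a small constant $\kappa>0$. They have a vanishing rate of conflicts if $F\le d=o(F^{K/(K-1)})$. For $K\ge3$, large $F$ and strong noise, conflicts are unavoidable at $d=3K^2F$. We also determine, for all feature sizes and message lengths, when naming each feature separately is optimal.

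## 1. Introduction

Agents that talk over an unreliable channel benefit from a language in which one corrupted symbol damages only a small part of the meaning. Compositional languages have this property. Kuciński et al. (2020, Lemma 1) made the observation precise. Suppose that there are $K$ features with $F$ values each, the alphabet has $d=F$ symbols, and the receiver inverts a one-to-one language. Then a compositional language maximizes the expected number of recovered features.

The assumption $d=F$ leaves the agents no spare symbols. The experiments in the same paper use $F=4$ with $d=5$ or $d=7$, and they produce languages with synonyms and with varying word order. Spare symbols let the receiver detect errors and let one position carry information about another. It is therefore unclear whether noise still favors compositionality.

Our main contribution is an answer for uniformly distributed features and unrestricted agents. It separates two notions that coincide when $d=F$. In a *plain* language each feature determines its symbol. In a *conflict-free* language each symbol determines its feature, so synonyms are allowed. With messages of length $K\ge2$ we prove the following.

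- Plain languages stop being optimal as soon as $d\neq F$. This is a case of a criterion valid for all feature sizes and message lengths (Theorem 1).
- For $K=2$ and $F\le d\le F^2$, every optimal language is conflict-free. We list these languages and compute their reward (Theorem 2).
- For any $K$, with $d\ge F$ and $\lceil d/F\rceil^{K-1}\le F$, we find the gain over plain languages within a factor $K-1$, and the exact first-order loss at low noise (Theorem 3).
- For fixed $K$ and noise, optimal languages are conflict-free when $d/F\ge1$ is close enough to $1$. They are asymptotically conflict-free when $F\le d=o(F^{K/(K-1)})$ (Theorem 4). For $K\ge3$ and strong noise, the exact statement needs a bound on $d/F$ (Theorem 5).

Section 2 reviews earlier work and Section 3 defines the model. The results are stated in Section 4, and Section 5 lists open questions. All proofs are in Appendices A–D.

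## 2. Related work

The view that transmission errors shape the structure of language goes back at least to Nowak & Krakauer (1999). The closest results to ours are Lemma 1 of Kuciński et al. (2020) and its strengthening by Kuciński et al. (2021, Theorem 2). The latter shows that, for $d=F$, the compositional languages are the only optimal one-to-one languages, for any loss strictly increasing in the number of wrong features. That paper names the alphabet size and the inverse receiver among the differences between its theory and its experiments. Vital et al. (2025) observe empirically that agents respond to noise by adding redundancy.

In information theory the game is a joint source–channel coding problem with Hamming distortion. Plain languages correspond to uncoded transmission, and conflict-free languages to systematic codes. The case $d=F$ is matched in the sense of Gastpar et al. (2003), and there uncoded transmission is known to be optimal among all encoders and decoders; see also Kostina & Verdú (2013) and Jose & Kulkarni (2017). For unmatched pairs, the results we know are general bounds and asymptotics in the block length, such as Kochman et al. (2020). They do not identify the optimal codes.

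Our upper bound on the reward is a change-of-measure converse of the kind developed by Polyanskiy et al. (2010), Kostina & Verdú (2013) and Jose & Kulkarni (2017). Its equality condition is analogous to the quasi-perfect codes of Vazquez-Vilar et al. (2019). We claim no novelty for this technique. What is new are the languages that meet or approach the bound when $d\ne F$, and the structure of the optimal ones. The passage from approximate to exact structure in Theorem 4 follows the pattern of the stability method of Simonovits (1968).

## 3. Method

**Signaling game** Write $[n]=\{1,\dots,n\}$. An object $f$ is drawn uniformly from $\mathcal F=[F_1]\times\dots\times[F_K]$, where $K\ge2$ and $F_i\ge2$. The alphabet is $A=[d]$, with $d\ge2$. A *language* is any map $l:\mathcal F\to A^L$, where $L\geq1$, and a *receiver* is any map $g:A^L\to\mathcal F$. The pair $(l,g)$ is a *protocol*. The sender transmits $s=l(f)$ and the receiver sees a noisy version $y$. Let $\rho(v,w)$ be the number of coordinates in which $v$ and $w$ agree, and put

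$$R(l,g)=\mathbb E\,\rho(f,g(y)),\qquad V=\max_{l,g}R(l,g).$$

A language is *optimal* if it attains $V$ with some receiver. Randomized agents are mixtures of protocols, so they cannot exceed $V$.

**Noise** Independently in each position, with probability $\varepsilon$ the symbol is changed to one of the other $d-1$ symbols, chosen uniformly. We always assume $0<\varepsilon<(d-1)/d$, and we set

$$\eta=\frac{\varepsilon d}{d-1},\qquad \theta=1-\eta .$$

Equivalently, each symbol is *kept* with probability $\theta$ and *redrawn* uniformly from $A$ with probability $\eta$.

**Compositionality measures** A language is *plain* if there is a matching of size $\min(K,L)$ between features and positions such that each matched symbol is a function of its own feature and each unmatched symbol is constant.

For $L=K$ we use the conflict count of Kuciński et al. (2020), divided by the number of objects:

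$$\mathtt{conf}(l)=\min_{\sigma}\sum_{i=1}^K\ \min_{\pi_i}\ \mathbb P\big(\pi_i(s_i)\ne f_{\sigma(i)}\big).$$

Here $\sigma$ is a permutation of $[K]$, and $\pi_i:A\to[F_{\sigma(i)}]$ assigns a meaning to each symbol. A language is *conflict-free* if $\mathtt{conf}(l)=0$. Two symbols used in the same position with the same meaning are *synonyms*.

## 4. Results

**Tight alphabet** We first determine how far the optimality of plain languages extends. The number of features or positions that cannot be matched exactly is

$$M=\max(K,L)-\min\big(L,\ \#\{i:F_i=d\}\big).$$

**Theorem 1.** *Some plain language is optimal if and only if $M\le1$.*

The previously known case is $M=0$, where $V=K(1-\varepsilon)$. Starting from it, one may change the size of one feature, or add or remove one position, and a plain language stays optimal.

**Abundant alphabet** The next result solves the game when two features have spare symbols.

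**Theorem 2.** *Let $L=K$, $\max(F_1,F_2)\le d\le F_1F_2$, and $F_i=d$ for $i\ge3$. Then*

$$V=\sum_{i=1}^K\Big(\theta+\frac{\eta}{F_i}\Big)+\theta\eta\,\frac{(d-F_1)(d-F_2)}{dF_1F_2}.\tag{1}$$

*A single protocol with a conflict-free language attains $V$ for all $\varepsilon$. It also maximizes $\mathbb E\,h(\rho(f,g(y)))$ for every nondecreasing $h$.*

*If $K=2$, every optimal language is conflict-free. If moreover $d>\max(F_1,F_2)$, a conflict-free language is optimal if and only if one position has no synonyms and the other uses all $d$ symbols.*

The sum in (1) is the best reward of a plain language. To see where the last term comes from, take $K=2$, $F_1=F_2=4$ and $d=5$. Send each object $(a,b)$ as itself, except that $(4,1)$ is sent as $(5,1)$. A received word ending in $5$ is certainly corrupted. The receiver reads $(5,5)$ as $(4,1)$ and $(4,5)$ as $(4,2)$. Thus the choice of synonym helps to restore the other feature, much as grammatical agreement does.

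Theorem 2 covers the sizes in the experiments of Kuciński et al. (2020). At $\varepsilon=0.1$ it gives $V\approx1.8139$ for $d=5$ and $V\approx1.8333$ for $d=7$, against $1.8125$ and $1.825$ for plain languages. It also shows that the language with varying word order in their Table 2 is not optimal for this reward.

**Many features** For the rest of this section let $L=K$ and $F_1=\dots=F_K=F\le d$. The best plain reward is $V_0=K(\theta+\eta/F)$. Put

$$\lambda=\frac dF,\qquad \beta=\eta+\theta\lambda,\qquad \gamma=\eta\Big(\frac1F-\frac1d\Big).$$

**Theorem 3.** *If $\lceil\lambda\rceil^{K-1}\le F$, then*

$$\gamma(\beta^{K-1}-1)\le V-V_0\le\gamma\sum_{n=1}^{K-1}(\beta^n-1),\tag{2}$$

$$0\le K\theta+\eta\,\frac{\lambda^K+K-1}{d}-V\le\binom K2\eta^2.\tag{3}$$

*Both lower bounds on $V$ are achieved with one conflict-free language. The upper bounds on $V$ hold for all $d\ge F$.*

For $d>F$, the ratio of the two bounds in (2) is at most $\min\{K-1,\beta/(\beta-1)\}$. So (2) is asymptotically exact as $\theta\lambda\to\infty$.

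**Corollary 1.** *Fix $K$ and $\eta$, and let $F\to\infty$ with $d\ge F$. Then $V-V_0\to0$ if and only if $d=o(F^{K/(K-1)})$.*

**Alphabet vs conflicts** The main structural result concerns every optimal language.

**Theorem 4.** *For each $K\ge2$ and $\eta_0\in(0,\frac12]$ there are $C,\kappa>0$ with the following property. If $d\ge F$ and $\eta_0\le\eta\le1-\eta_0$, then every optimal language $l$ satisfies*

*(a) $\mathtt{conf}(l)\le C\,d^{K-1}/F^K$;*

*(b) $\mathtt{conf}(l)=0$, provided that $d\le(1+\kappa)F$.*

We have not optimized $\kappa$, and part (b) goes beyond $d=F$ only when $F\ge1/\kappa$. For two features, Theorem 2 gives its conclusion up to $d=F^2$. With more features, a linear range is the most that can hold at every noise level.

**Theorem 5.** *For each $K\ge3$ there are $F_*$ and $\eta_*<1$ such that no optimal language is conflict-free when $F\ge F_*$, $d=3K^2F$ and $\eta_*\le\eta<1$.*

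The better language used in the proof spends the spare symbols on idioms, each of which refers to a small cluster of objects.

## 5. Conclusions and future work

With an abundant alphabet, noise no longer selects one symbol per meaning. In the ranges of Theorems 2 and 4(b) it still selects one meaning per symbol, which is the property measured by the conflict count.

Several questions remain. For $K\ge3$ and $d>F$ we have bounded $V$ but not computed it exactly. We do not know the best $\kappa$, or whether it can be chosen independently of the noise. Our results concern global optima under uniform features. Whether training finds these optima, and what happens for other distributions or for the cross-entropy loss, is left open.

## A. A formula for the reward

Let $p=1-\varepsilon=\theta+\eta/d$, $q=\eta/d$ and $r=p/q=1+\theta d/\eta$. Given a protocol, define for each pair $(f,y)$

$$k=\rho(f,g(y)),\qquad j=\rho(l(f),y).$$

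Let $\mathbb Q$ be the law under which $f$ and $y$ are independent and uniform. Since $\mathbb P(y\mid f)=q^Lr^j$,

$$\mathbb P(f,y)=\eta^Lr^j\,\mathbb Q(f,y).\tag{4}$$

Under $\mathbb P$, the variable $j$ is binomial with parameters $L$ and $p$. Under $\mathbb Q$, given $y$, the variable $k$ is a sum of independent Bernoulli variables with means $1/F_i$. Hence, for any function $G$, the number $\mathbb E[r^{-j}G(k)]=\eta^L\,\mathbb E_{\mathbb Q}G(k)$ is the same for all protocols. Similarly, for each word $x\in A^L$,

$$\mathbb E[r^{k-j};\,y=x]=\frac{B}{d^L},\qquad B=\eta^{L-K}\prod_{i=1}^K\Big(\eta+\frac{\theta d}{F_i}\Big).\tag{5}$$

Define

$$U=Lp+\frac{B-1}{r-1},\qquad \varphi(n)=\frac{r^n-1}{r-1}-n .$$

The function $\varphi$ is strictly convex and vanishes at $0$ and $1$, so it is positive at all other integers. For $n\le-1$ we have $\varphi(n)\ge\varphi(-1)=\theta/p\ge\theta$.

**Lemma 1.** *(i) Every protocol satisfies $R=U-\mathbb E\varphi(k-j)$. In particular $V\le U$.*

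*(ii) Suppose that, for some integer $c$, a protocol has $k-j\in\{c,c+1\}$ for all $(f,y)$. Then it maximizes $\mathbb Eh(k)$ for every nondecreasing $h$.*

*Proof.* Part (i) follows from $\mathbb Er^{k-j}=B$ and $\mathbb Ej=Lp$.

For (ii), extend $h$ to a nondecreasing function on $\mathbb Z$, and choose $G$ with $G(n+1)-G(n)=r^n(h(n+1)-h(n))$. For an integer $a$, the function $n\mapsto h(n)-r^{-a}G(n)$ has increments $(1-r^{n-a})(h(n+1)-h(n))$. It is therefore maximal at $n=a$ and at $n=a+1$. Taking $a=j+c$, every protocol satisfies

$$h(k)\le h(j+c)-r^{-j-c}G(j+c)+r^{-c}r^{-j}G(k).$$

The expectation of the right side does not depend on the protocol, and the given protocol achieves equality. □

Suppose that $L=K$, all $F_i=d$, and $g$ is a bijection. Then the same computation gives $\mathbb E[r^{k-j}\mid f]=1$, and so $\mathbb E[k\mid f]\le K(1-\varepsilon)$ for each $f$. This recovers Lemma 1 of Kuciński et al. (2020) for every distribution of objects.

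## B. Exact optimality

### Proof of Theorem 1

A matching of size $\min(K,L)$ creates $\max(K,L)$ *slots*. Each slot is a feature–position pair, a lone feature, or a lone position. Call a slot *exact* if it is a pair with $F_i=d$. The least possible number of inexact slots is $M$. We index features and positions by their slots.

In the *standard protocol* of a matching, a pair sends $\min(f_i,d)$ and guesses $\min(y_i,F_i)$. Lone positions send $1$, and lone features are guessed to be $1$.

For a plain language the slots are independent. A paired feature is therefore guessed with probability at most $\theta\min(1,d/F_i)+\eta/F_i$, and a lone feature with probability $1/F_i$. The standard protocol attains these values, so it is the best plain protocol for its matching.

*Sufficiency.* In the standard protocol an exact slot contributes $0$ to $k-j$. A lone feature, or a pair with $F_i<d$, contributes $0$ or $1$. A lone position, or a pair with $F_i>d$, contributes $-1$ or $0$. If at most one slot is inexact, Lemma 1(ii) applies.

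*Necessity.* We improve any standard protocol that has two inexact slots.

**Case 1.** There are distinct inexact slots, say 1 and 2, such that slot 1 has a position and slot 2 has a feature. Choose an event $E$ and a symbol $t$, and also an event $D$ and values $b_0,b_1$, as follows.

| type of slot | choice for slot 1 | choice for slot 2 |
|---|---|---|
| pair, $F_i<d$ | $E=\{f_1=F_1\}$, $t=d$ | $D=\{y_2=d\}$, $b_0=F_2$, $b_1=1$ |
| pair, $F_i>d$ | $E=\{f_1=F_1\}$, $t=1$ | $D=\{y_2=d\}$, $b_0=d$, $b_1=F_2$ |
| lone | $E$ certain, $t=2$ | $D$ certain, $b_0=1$, $b_1=2$ |

On $E$ the standard symbol in position 1 differs from $t$, and sending $t$ instead does not change the expected reward of the object. On $D$ the standard guess of $f_2$ is $b_0$, and $\mathbb P(D,f_2=b_0)=\mathbb P(D,f_2=b_1)>0$.

Let the sender put $t$ in position 1 on $E\cap\{f_2=b_1\}$. The reward is unchanged. Now let the receiver guess $f_2=b_1$ on $D\cap\{y_1=t\}$. Given $f_2$, the symbol $y_1$ is independent of $D$. So the reward increases by

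$$\mathbb P(D,f_2=b_1)\big[\mathbb P(y_1=t\mid f_2=b_1)-\mathbb P(y_1=t\mid f_2=b_0)\big]=\mathbb P(D,f_2=b_1)\,\theta\,\mathbb P(E)>0 .$$

**Case 2.** Otherwise the inexact slots are all lone positions or all lone features. Let slots 2 and 3 be inexact. At least one slot is a pair, hence exact. Call it slot 1.

If slots 2 and 3 are positions, send $f_1$ three times. Guess $y_2$ if $y_2=y_3$, and guess $y_1$ otherwise. The reward increases by $(d-1)(p^2q-pq^2)>0$.

If they are features, guess $(f_1,f_2,f_3)=(1,1,1)$ when $y_1=1$, and $(y_1,2,2)$ otherwise. The reward is unchanged. Now send $1$ in place of $2$ when $(f_1,f_2,f_3)=(2,1,1)$. The reward increases by $\theta/(dF_2F_3)$. □

### Proof of Theorem 2

*The optimal reward.* Partition $[F_1]\times[F_2]$ into $d$ nonempty classes, on each of which $f_1$ is constant. This is possible because $F_1\le d\le F_1F_2$. Let $s_1$ be the index of the class of $(f_1,f_2)$, and let $s_i=f_i$ for $i\ge2$. This language is conflict-free.

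Fix an element $(a_t,b_t)$ of each class $t$. The receiver guesses $f_1=a_{y_1}$, and $f_i=y_i$ for $i\ge3$. It guesses $f_2=y_2$ if $y_2\le F_2$, and $f_2=b_{y_1}$ otherwise.

Coordinates $i\ge3$ contribute $0$ to $k-j$, and each of the first two contributes $0$ or $1$. Suppose that both contribute $1$. Then $y_2>F_2$ and $(f_1,f_2)=(a_{y_1},b_{y_1})$. Hence $s_1=y_1$ and the first coordinate contributes $0$, a contradiction.

So $k-j\in\{0,1\}$ always. Lemma 1 gives $V=U$ and the claim about $h$. Substituting $B=\prod_{i=1}^2\big(1+\theta(d-F_i)/F_i\big)$ and $r-1=\theta d/\eta$ gives (1).

Now let $K=2$. Consider a conflict-free language with no synonyms in one position and all $d$ symbols in the other. Up to relabeling it has the form above, so it is optimal.

*The optimal languages.* Let $(l,g)$ be optimal. All pairs $(f,y)$ have positive probability, so Lemma 1(i) gives

$$j\le k\le j+1\quad\text{for all }(f,y).\tag{6}$$

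Taking $y=l(f)$ gives $g(l(f))=f$, so $l$ is injective. Taking $y=l(f')$ then shows that objects which differ in both features differ in both symbols.

A *rectangle* is a set $\{a,a'\}\times\{b,b'\}$ of four objects. Its *sides* are the four pairs that share a feature. Give a side *color* $i$ if its two objects have the same $i$th symbol. No side has both colors. Two adjacent sides of a rectangle cannot have the same color, since opposite corners would then share a symbol.

**Step 1: every rectangle has two parallel sides of the same color.** Let $f,f'$ be opposite corners, and put $y=(l(f)_1,l(f')_2)$ and $z=g(y)$. By (6), $z$ shares a feature with both $f$ and $f'$, so it is one of the other two corners. Applying (6) to $(z,y)$ gives $l(z)_1=y_1$ or $l(z)_2=y_2$. Thus, for every corner $f$, either $f$ lies on a side of color 1, or the opposite corner lies on a side of color 2.

If neither color occurred twice, each would have to occur exactly once. The two corners off the side of color 1 are opposite to the ends of that side. So that side would also have color 2, which is impossible.

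**Step 2: $l$ is conflict-free.** Call a side of color $i$ *straight* if its ends share feature $i$, and *crossed* otherwise. By Step 1, each rectangle has a parallel pair of one color, and its other two sides can only have the other color. So its colored sides are all straight or all crossed, and we label the rectangle accordingly.

Suppose that $\{a,a'\}\times\{b,b'\}$ is straight and $\{a,a'\}\times\{b',b''\}$ is crossed. Their common side is then uncolored. By Step 1, for $x\in\{a,a'\}$, the side $\{x\}\times\{b,b'\}$ has color 1 and the side $\{x\}\times\{b',b''\}$ has color 2. The side $\{x\}\times\{b,b''\}$ is uncolored, since otherwise one of these two would have both colors.

By Step 1 again, $\{a,a'\}\times\{b\}$ and $\{a,a'\}\times\{b''\}$ have the same color. They are therefore both straight or both crossed. This is a contradiction, as one lies in each of the two rectangles.

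The same argument applies with the features exchanged. Hence rectangles with a common side have the same label. Any two rectangles are joined by a chain of such moves, so all rectangles have the same label. After exchanging the positions if necessary, all colored sides are straight. Then $s_i$ determines $f_i$ for $i=1,2$.

**Step 3: synonyms.** Suppose that $a$ has synonyms in position 1 and $b$ has synonyms in position 2. Choose $b'$ and $a'$ with $l(a,b')_1\ne l(a,b)_1$ and $l(a',b)_2\ne l(a,b)_2$. In the resulting rectangle both sides at $(a,b)$ are uncolored, contrary to Step 1.

So one position, say the second, has no synonyms. If $d>F_2$, some symbol $t'$ is unused there. For each $t\in A$, apply (6) to the word $(t,t')$ and the object $z=g(t,t')$. This gives $l(z)_1=t$, so position 1 uses every symbol. □

## C. The reward for many features

From now on $L=K$ and $F_i=F\le d$.

### Proof of Theorem 3

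*Upper bounds.* Here $B=\beta^K$, $(\beta-1)/(r-1)=\gamma$ and $K(p+\gamma)=V_0$. Therefore

$$U=V_0+\gamma\sum_{n=1}^{K-1}(\beta^n-1),\tag{7}$$

which gives the upper bound in (2). Since $\beta\le\lambda$ and $\gamma=\eta(\lambda-1)/d$, we also have $U\le Kp+\eta(\lambda^K-1)/d$. This gives the first inequality in (3).

*The language.* Let $N=\lceil\lambda\rceil$. Choose a surjection $\pi:A\to[F]$ whose fibers have at most $N$ elements, and surjections $e_a:[N]\to\pi^{-1}(a)$. By assumption there is also a surjection $\tau:[F]\to[N]^{K-1}$. Define

$$s_i=e_{f_i}\big(\tau(f_K)_i\big)\quad(i<K),\qquad s_K=f_K .$$

This language is conflict-free. Given $f_K=b$, the first $K-1$ symbols are uniform on the box

$$X_b=\prod_{i<K}\{e_a(\tau(b)_i):a\in[F]\},$$

whose sides have $F$ elements. These boxes cover $A^{K-1}$. For each $x\in A^{K-1}$ fix $b(x)$ with $x\in X_{b(x)}$.

Write $y=(x,t)$ with $t\in A$. We use two receivers. Both guess $f_i=\pi(y_i)$ for $i<K$, which is correct with probability $\theta+\eta/F$.

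*Lower bound in (2).* Guess $f_K=t$ if $t\le F$, and $f_K=b(x)$ otherwise. Given $f_K=b$, each point of $X_b$ is received with probability $(\theta/F+\eta/d)^{K-1}=(\beta/d)^{K-1}$. Summing over $x$ gives $\mathbb P(f_K=b(x))=\beta^{K-1}/F$.

The event $t>F$ has probability $\eta(1-F/d)$ and is independent of $(f,x)$. So the last feature is correct with probability

$$p+\gamma\beta^{K-1}=\theta+\eta/F+\gamma(\beta^{K-1}-1).$$

*Lower bound in (3).* Guess $f_K=t$ if $t\le F$ and $x$ is within Hamming distance $1$ of $X_t$. Otherwise guess $b(x)$. The guess is correct if the last symbol is kept and at most one other is redrawn. This event has probability at least $\theta-\binom{K-1}2\eta^2$.

Next condition on the event that only the last symbol is redrawn, which has probability $\eta\theta^{K-1}\ge\eta-(K-1)\eta^2$. Each triple $(f_K,x,t)$ with $x\in X_{f_K}$ then has probability $F^{-K}/d$. The point $x$ lies outside the box of the guessed value exactly when $t\le F$ and $x$ is at distance $1$ from $X_t$. There are $(K-1)(d-F)F^{K-1}$ such words. The conditional probability of success is thus

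$$\omega=\frac{d^K-(K-1)(d-F)F^{K-1}}{F^Kd}=\frac{\lambda^K+K-1}{d}-\frac{K-1}F .$$

Since $0\le\omega\le1$, the reward is at least $(K-1)(\theta+\eta/F)+\theta+\eta\omega-\binom K2\eta^2$, as required. □

### Proof of Corollary 1

By (7), $V-V_0\le K\lambda^{K-1}/F$. This tends to $0$ if $d=o(F^{K/(K-1)})$.

For the converse, note that at fixed $\eta$ the value $V_0$ does not depend on $d$, and $V$ is nondecreasing in $d$. Indeed, the agents can simulate an alphabet $[d']$ with $d'\le d$ if the receiver replaces every symbol outside $[d']$ by a uniform element of $[d']$.

Suppose that $\lambda^{K-1}/F$ stays bounded away from $0$ along a subsequence. Apply (2) with $d'=F\lfloor\min(\lambda,F^{1/(K-1)})\rfloor$. Its lower bound stays bounded away from $0$ along that subsequence, for large $F$. □

## D. Conflicts in optimal languages

In Lemma 2 and the proof of Theorem 4 we assume $\eta_0\le\eta\le1-\eta_0$. There, $C$ denotes constants that depend only on $K$ and $\eta_0$. Let $\mathbb P_i$ be the law of $(f,y)$ when symbol $i$ is kept and all others are redrawn.

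**Lemma 2.** *For every protocol, after a reordering of the positions,*

$$\mathtt{conf}(l)\le\sum_{i=1}^K\mathbb P_i\big(g_i(y)\ne f_i\big)\le C\lambda\Big(U-R+\frac1F\Big).$$

*Proof.* For the first inequality, fix the redrawn symbols in the best way. Then $g_i(y)$ becomes a function of $s_i$.

Put $\delta_i=\mathbb P_i(k=0)$ and $\delta=\sum_i\delta_i$. Under $\mathbb P_i$ we have $j\ge1$, so Lemma 1(i) gives

$$\theta\eta^{K-1}\delta\le\mathbb P(k<j)\le(U-R)/\theta .$$

It therefore suffices to bound the sum by $C\xi$, where $\xi=\lambda\delta+2K\lambda/F$. The sum is at most $K$, so we may assume $\xi<1/(4K^2)$.

For each position $i$ and symbol $t$, let $z^i(t)$ be an object $z$ minimizing $\mathbb P(s_i=t,\ \rho(f,z)=0)$. Define

$$E_{in}=\{f:f_n=z^i(s_i)_n\},\qquad w_{in}=\mathbb P(E_{in}).$$

The redrawn symbols are independent of $f$, so $\mathbb P\big(\rho(f,z^i(s_i))=0\big)\le\delta_i$. Hence $\sum_nw_{in}\ge1-\delta_i$.

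On $E_{in}$ the symbol $s_i$ determines $f_n$. So, for any $t\in A$, any $m\ne n$ and any $\psi:A\to[F]$,

$$\mathbb P(E_{in},\,s_i=t)\le\frac1F=\frac\lambda d,\qquad \mathbb P\big(E_{in},\,f_m=\psi(s_i)\big)\le\frac d{F^2}=\frac\lambda F.\tag{8}$$

We claim that $w_{in}w_{i'n}\le\xi$ for $i\ne i'$. Take independent uniform objects $f,f'$. Let $y_i=l(f)_i$ and $y_{i'}=l(f')_{i'}$, and draw the other symbols of $y$ uniformly. The event $\mathcal E=\{f\in E_{in},\,f'\in E_{i'n}\}$ has probability $w_{in}w_{i'n}$.

If $g_n(y)\ne f_n$, then either $\rho(f,g(y))=0$, or $g_m(y)=f_m$ for some $m\ne n$. By the first bound in (8), $\mathcal E$ and the first alternative occur together with probability at most $\lambda\delta_i$. For the second alternative, condition on $f'$ and on the uniform symbols. The second bound in (8) then gives probability at most $(K-1)\lambda/F$.

The same holds with $f$ and $f'$ exchanged. Finally, $g_n(y)=f_n=f'_n$ has probability at most $1/F$. Adding these terms proves the claim.

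Each $i$ has an index $\sigma(i)$ with $w_{i\sigma(i)}\ge1/(2K)$. By the claim, $\sigma$ is injective. Reorder the positions so that $\sigma$ is the identity. The claim now gives $w_{in}\le\xi/w_{nn}\le2K\xi$ for $n\ne i$, so $1-w_{ii}\le\delta_i+2K^2\xi$. Splitting into the same two alternatives,

$$\mathbb P_i(g_i(y)\ne f_i)\le(1-w_{ii})+\delta_i+(K-1)\lambda/F\le C\xi .\qquad\square$$

### Proof of Theorem 4(a)

If $\lceil\lambda\rceil^{K-1}>F$, then $\lambda^{K-1}/F\ge2^{1-K}$, and the claim follows from $\mathtt{conf}(l)\le K$. Otherwise the lower bound in (2) cancels the largest term of (7), leaving $U-V\le K\lambda^{K-2}/F$. Lemma 2 then gives $\mathtt{conf}(l)\le C\lambda^{K-1}/F$. □

### Proof of Theorem 4(b)

Let $(l,g)$ be optimal. If $d=F$, then $V=U$ and $B=1$. So $k-j\in\{0,1\}$ and $\mathbb Er^{k-j}=1$, which forces $k=j$ for all pairs. Hence $g=l^{-1}$ and $l$ preserves $\rho$. Every isometry of the Hamming space permutes the coordinates and relabels the symbols in each, so $l$ is conflict-free.

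Now let $F<d\le(1+\kappa)F$, so that $1/F\le\kappa$. We take $\kappa\le1$ small in terms of $K$ and $\eta_0$, and the constants below do not depend on $\kappa$. We will repair all conflicts at once, and show that the repair gains more than it loses.

**Step 1: irregular objects.** By (7), $U-V\le U-V_0\le C/F$. Order the positions as in Lemma 2, so that $\sum_i\mathbb P_i(g_i(y)\ne f_i)\le C\kappa$.

Let $\pi_i(t)$ be a most frequent value of $g_i(y)$ among the words with $y_i=t$. Call $f$ *regular* if $\pi_i(s_i)=f_i$ for all $i$, and let $\alpha$ be the fraction of irregular objects. It suffices to show that $\alpha=0$. By the choice of $\pi_i$,

$$\pi_i(s_i)\ne f_i\quad\Longrightarrow\quad\mathbb P_i\big(g_i(y)\ne f_i\mid f\big)\ge\tfrac12 .\tag{9}$$

In particular, $\alpha\le C\kappa$.

**Step 2: a main symbol for each value.** Let $\nu_i(t)=\mathbb P(f\text{ regular},\,s_i=t)$. For each value $a$,

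$$\sum_{t:\,\pi_i(t)=a}\nu_i(t)=\mathbb P(f\text{ regular},\,f_i=a)\le1/F.\tag{10}$$

In position $i$, call $t$ *heavy* if $\nu_i(t)>1/(2F)$, and *light* otherwise. If $n$ symbols are light, then $1-\alpha\le(d-n)/F+n/(2F)$. Hence $n\le2(d-F)+2\alpha F\le C_1\kappa F$, for a constant $C_1\ge1$.

Call a value $a$ of feature $i$ *sound* if the sum in (10) is at least $1/(2F)$. Each feature has at most $2\alpha F$ unsound values. For sound $a$, let $t_i(a)$ maximize $\nu_i$ on $\pi_i^{-1}(a)$. By (10), every heavy symbol $t$ has a sound meaning and equals $t_i(\pi_i(t))$.

Either $t_i(a)$ is heavy, or $\pi_i^{-1}(a)$ consists of at most $C_1\kappa F$ light symbols. As $C_1\kappa F\ge1$, in both cases

$$\nu_i(t_i(a))\ge\frac1{2C_1\kappa F^2}\qquad\text{for sound }a.\tag{11}$$

Extend $t_i$ arbitrarily to an injection $[F]\to A$. Let $\pi_i'$ agree with $\pi_i$, except that $\pi'_i(t_i(a))=a$ for unsound $a$.

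**Step 3: the repair.** Let $\mathcal M$ consist of the irregular objects, together with the objects that have $s_i=t_i(a)$ for some $i$ and some unsound $a$. Since $\nu_i\le1/F$, we have $\mathbb P(\mathcal M)\le(2K+1)\alpha$.

Let $\mathcal Y$ be the set of words $y$ such that $y_i=t_i(a)$ and $g_i(y)\ne a$ for some $(i,a)$. Let $\mathcal Y_1\subseteq\mathcal Y$ consist of the words for which this happens with $a$ sound. Let $\mathcal Y_2\subseteq\mathcal Y_1$ consist of those for which it happens with $t_i(a)$ heavy. Write $u,u_1,u_2$ for the densities of these three sets in $A^K$. Then $u\le u_1+2K\alpha$.

Define a new protocol by

$$l'(f)=(t_i(f_i))_i\ \text{ for } f\in\mathcal M,\qquad g'(y)=(\pi'_i(y_i))_i\ \text{ for } y\in\mathcal Y,$$

with $l'=l$ and $g'=g$ elsewhere. Call a pair $(f,y)$ *touched* if $f\in\mathcal M$ or $y\in\mathcal Y$.

We have $\pi_i'(l'(f)_i)=f_i$ for every $f$, and $g'_i(y)=a$ whenever $y_i=t_i(a)$. So on a touched pair, $y_i=l'(f)_i$ implies $g'_i(y)=f_i$. The new protocol therefore has $k\ge j$ on touched pairs. On untouched pairs, neither the probability nor $k-j$ changes.

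Both protocols satisfy $R=Kp+\mathbb E[k-j]$. Optimality of $(l,g)$ thus gives $\Lambda\le\Gamma$, where

$$\Lambda=\mathbb E[(j-k)^+;\text{ touched}],\qquad\Gamma=\mathbb E[(k-j)^+;\text{ touched}].$$

These expectations, and all quantities below, refer to the original protocol.

**Step 4: an upper bound on $\Gamma$.** For integers $n$ we have $n^+\le r^n/(r-1)$. By (5), the words in $\mathcal Y$ contribute at most $\beta^Ku/(r-1)\le Cu/F$.

Suppose that $f\in\mathcal M$, $y\notin\mathcal Y$ and $k>j$. Then some $i$ has $g_i(y)=f_i$ and $y_i\ne s_i$. As $y\notin\mathcal Y$, the symbol $y_i$ is not $t_i(a)$ for any $a\ne f_i$. This leaves at most $d-F+1\le2\kappa F$ symbols, each received with probability $q\le1/F$. Such pairs contribute at most $2K^2\kappa\,\mathbb P(\mathcal M)$. Hence

$$\Gamma\le C\,(u_1/F+\kappa\alpha).\tag{12}$$

**Step 5: lower bounds on $\Lambda$.** Let $\mathcal Z$ be the set of touched pairs with $k=0$ and $j\ge1$. By (4), $\Lambda\ge\eta^Kr\,\mathbb Q(\mathcal Z)$, so $\mathbb Q(\mathcal Z)\le C\Lambda/d$.

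Let $y\in\mathcal Y_1$, witnessed by $(i,a)$. The regular objects with $s_i=y_i$ have mass $\nu_i(y_i)$, and they satisfy $f_i=a\ne g_i(y)$. Those among them that agree with $g(y)$ in another feature have mass at most $(K-1)/F^2$. By (11), this is at most $\nu_i(y_i)/2$ for small $\kappa$. The rest form pairs in $\mathcal Z$ with $y$.

It follows that $\mathbb Q(\mathcal Z)\ge u_1/(4C_1\kappa F^2)$. Using heavy witnesses, we also get $\mathbb Q(\mathcal Z)\ge u_2/(4F)$. Therefore

$$u_1/F\le C\kappa\Lambda,\qquad u_2\le C\Lambda.\tag{13}$$

Next let $f$ be irregular, with $\pi_i(s_i)\ne f_i$, and draw $y$ uniformly subject to $y_i=s_i$. Consider the event that $g_i(y)\ne f_i$ and that, for all $m\ne i$, the symbol $y_m$ is heavy and differs from $t_m(f_m)$. By (9), for small $\kappa$ its probability is at least

$$\tfrac12-(K-1)\frac{C_1\kappa F+1}{d}\ge\tfrac14 .$$

On this event, $k=0$ unless $y\in\mathcal Y_2$. Consequently,

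$$\frac\alpha{4d}\le\mathbb Q(\mathcal Z)+\mathbb Q(y\in\mathcal Y_2,\ k\ge1)\le\frac{C\Lambda}d+\frac{Ku_2}F .$$

With (13) and $d\le2F$, this gives $\alpha\le C\Lambda$.

Substituting these bounds in (12) yields $\Lambda\le\Gamma\le C\kappa\Lambda$. For $\kappa<1/C$ it follows that $\Lambda=0$, and hence $\alpha=0$. □

### Proof of Theorem 5

Here $\lambda=3K^2$ and $F\to\infty$. Constants and $o(1)$ terms depend only on $K$. Let $R_S$ be the expected reward given that exactly the positions in $S$ are kept, so that

$$R=\sum_{S\subseteq[K]}\theta^{|S|}\eta^{K-|S|}R_S .$$

Every protocol has $R_\emptyset=K/F$. Given the redrawn symbols, the guess takes at most $d^{|S|}$ values. So more than $|S|$ features are correct with probability at most $d^{|S|}2^KF^{-|S|-1}$. Every protocol therefore satisfies

$$R_S\le|S|+C/F.\tag{14}$$

*Conflict-free languages.* After reordering the positions, $\pi_i(s_i)=f_i$ for all $i$ and $f$. For any receiver,

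$$\sum_i(R_{\{i\}}-1)=d^{1-K}\sum_{y\in A^K}\sum_i\mathbb E_f\big[\rho(f,g(y))-1;\ s_i=y_i\big].$$

Fix $y$ and let $T=\{i:g_i(y)=\pi_i(y_i)\}$. For $i\notin T$, feature $i$ is fixed and wrongly guessed on $\{s_i=y_i\}$. Using $\rho-1\le\binom\rho2$, the $i$th term is at most $\binom{K-1}2F^{-3}$.

For $i\in T$, the $i$th term equals $\sum_{m\ne i}\mathbb P(s_i=y_i,\,f_m=g_m(y))$. A summand with $m\notin T$ is at most $F^{-2}$, and there are at most $\lfloor K^2/4\rfloor$ such pairs $(i,m)$. A summand with $m\in T$ equals $\mathbb P(s_i=y_i,\,f_m=\pi_m(y_m))$, and the average of this expression over all $y$ is $1/(dF)$. Hence

$$\sum_iR_{\{i\}}\le K+\frac{\lfloor K^2/4\rfloor\lambda+K^2+o(1)}F.\tag{15}$$

*A language with idioms.* Assign an object $z(t)$ to each symbol $t>F$. Let $I$ be the set of objects that agree with some $z(t)$ in at least two features. Each $z(t)$ accounts for a fraction $\mu=(\binom K2+o(1))/F^2$ of the objects, so $\mathbb P(I)\le(d-F)\mu$. For independent uniform choices of the $z(t)$, the mean of $\mathbb P(I)$ is $1-(1-\mu)^{d-F}$. We may therefore fix a choice with

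$$\mathbb P(I)=\frac{\binom K2(\lambda-1)+o(1)}F .$$

Send each object as itself, except that for $f\in I$ the first symbol is replaced by some $t>F$ with $\rho(f,z(t))\ge2$. The receiver guesses $f_m=y_m$ if $y_m\le F$. It guesses $f_m=z(y_1)_m$ if both $y_m$ and $y_1$ exceed $F$, and it guesses arbitrarily otherwise.

A kept symbol yields its own feature, except possibly in position 1 for $f\in I$. So $R_S\ge|S|-C/F$ for all $S$, and $R_{\{i\}}\ge1$ for $i\ge2$. If $f\in I$ and only position 1 is kept, each feature shared with $z(s_1)$ is recovered with probability at least $1-1/\lambda$. Therefore

$$\sum_iR_{\{i\}}\ge K+\Big(1-\frac2\lambda\Big)\mathbb P(I)\ge K+\frac{\binom K2(\lambda-3)-o(1)}F.\tag{16}$$

*Comparison.* For $K\ge3$ we have $\binom K2\ge\lfloor K^2/4\rfloor+1$. With $\lambda=3K^2$, the bound (16) exceeds the bound (15) by at least $1/F$ for large $F$. By (14), the sets with $|S|\ge2$ offset at most $C\theta^2/F$ of the reward. So the language with idioms beats every conflict-free language by at least

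$$\frac{\theta\eta^{K-1}-C\theta^2}{F}.$$

This is positive once $\theta$ is small enough in terms of $K$. □
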